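\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ua}{\uparrow}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[The cost of sorting]{The Cost of Sorting: Exact Minimax Risk for Scale Estimation from the Order Statistics of Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How accurately can the scale of a dependent noise be estimated once the observations have been sorted? For stationary Gaussian noise with known correlations $\rho(k)$, we compute the exact asymptotic minimax risk over all functions of the order statistics, under mild lower bounds on the spectral density. If $\rho$ is square summable, sorting multiplies the risk by $\sum_k\rho(k)^2$. If $\rho(k)\sim ck^{-a}$ with $a<1/2$, sorting slows the optimal rate from $n^{-1/2}$ to $n^{-a}$, and the sorted sample converges to a non-Gaussian shift experiment of dimension $\lceil 1/a\rceil-1$. The results cover fractional Gaussian noise for every Hurst index. The main tool is an exchange inequality for symmetric functions of a noisy vector.
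\end{abstract}

\maketitle

\section{Introduction}

\noindent Consider observations of the form
\begin{equation}\label{eq:model}
X_k=Y_k+\sigma Z_k,\qquad 1\le k\le n,
\end{equation}
where $\bm Y$ is a small or sparse signal, $\bm Z$ is a noise and $\sigma>0$ is unknown. Gonz\'alez C\'azares and Jaramillo Gil \cite{GJ} estimate $\sigma$ from the non-decreasing rearrangement $\bm X^\ua$ alone, so that no temporal filter is needed. For fractional Gaussian noise with Hurst index $H$, their weighted $L^r$ estimators ($r=1,2$) have error
\[
O_\Pb\big(n^{-1/p}\|\bm Y\|_p+n^{-\min\{1-H,1/2\}/r}\big).
\]

\noindent We ask what the sorting itself costs. Let $\bm Z$ be a centred stationary Gaussian sequence with unit variance and \emph{known} correlation function $\rho$. Take $\bm Y=\bm 0$ for now, and set
\begin{equation}\label{eq:risk}
\mathcal R_n=\inf_{\hat\sigma}\ \sup_{\sigma>0}\ \E\Big[\big(\hat\sigma(\bm X^\ua)^2/\sigma^2-1\big)^2\Big],
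\end{equation}
where the infimum runs over all measurable functions of $\bm X^\ua$. The unsorted sample can be whitened, so its minimax risk is $2/(n+2)$ for every non-degenerate $\rho$. The likelihood of $\bm X^\ua$ is instead a sum of $n!$ Gaussian densities. It is not clear how much of the time structure can be recovered from the spacings or the extremes.

\subsection*{Scale estimation under dependence}
The behaviour of particular estimators is well understood. The mean square loses the rate $n^{-1/2}$ when $\rho$ is not square summable \cite{DM,Ta,BM}. The Rousseeuw--Croux estimator $Q_n$ has the same slow rate as the sample variance \cite{LL}. Filtering restores the rate $n^{-1/2}$ \cite{IL}, and the unsorted fractional model is locally asymptotically normal \cite{BF}. Efficiency bounds are also known when the sample keeps its order but the dependence is an unknown nuisance, for Gaussian sequences \cite{HI} and for Markov chains \cite{KSW}. To our knowledge, the only lower bound previously available for \eqref{eq:risk} is the one inherited from the unsorted sample.

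\subsection*{Unordered samples}
Unordered samples of independent, non-identically distributed variables arise in compound decision theory \cite{GR}. Han and Niles-Weed \cite{HN} bound their $\chi^2$ divergence from an i.i.d.\ sample uniformly in $n$. An exact constant in \eqref{eq:risk} requires a different comparison, namely that two unordered dependent samples are at vanishing total variation distance.

\subsection*{Main contribution}
We find the exact asymptotics of $\mathcal R_n$. For fractional Gaussian noise they read
\begin{equation}\label{eq:fgn}
\mathcal R_n\sim
\begin{cases}
2n^{-1}\sum_{k\in\mathbb Z}\rho(k)^2, & 0<H<3/4,\\[2pt]
\frac{9}{16}\,n^{-1}\log n, & H=3/4,\\[2pt]
C_H\,n^{4H-4}, & 3/4<H<1,
\end{cases}
\end{equation}
with $C_H\in(0,\infty)$ identified in Theorem~\ref{thm:long}. Hence the slowdown at $H=3/4$ affects every permutation-invariant estimator, even when $H$ is known. Up to this threshold the mean square is efficient among such estimators. Beyond it the mean square is inefficient, and the limit experiment gains a coordinate each time $H$ crosses $5/6,\,7/8,\,9/10,\dots$

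\subsection*{Organization of the paper}
Section~\ref{sec:results} states the main theorems and Section~\ref{sec:exchange} proves the exchange inequality. Sections~\ref{sec:short} and~\ref{sec:long} treat square-summable correlations and long memory. Section~\ref{sec:signal} restores the signal. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Minimax risk of order-statistic estimators}\label{sec:results}

\noindent For functions on $[-\pi,\pi]$ we write $\int g=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\lambda)\dd\lambda$. We assume that $\bm Z$ has a spectral density $f$, normalized by $\rho(k)=\int e^{ik\lambda}f$. The monic Hermite polynomials are $H_m$, and $\phi$ and $\Phi$ are the standard normal density and distribution function. The symbols $\bm N,\bm N'$ denote standard Gaussian vectors independent of everything else.

\subsection{Heuristic considerations}
The sorted sample determines the sums $\sum_iH_m(X_i)$. If a bounded number of them carried all its information, their limit laws would determine $\mathcal R_n$. However, weak convergence does not control arbitrary functions of $\bm X^\ua$. We therefore split an exchangeable Gaussian component off the noise. After averaging over this component, a symmetric function has nearly equal partial derivatives at nearly equal coordinates. It thus responds only to local averages of a perturbation.

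\subsection{Square-summable correlations}\mbox{}

\smallskip
\noindent\textbf{Condition (S).} We have $f\in L^2$, $1/f\in L^1$ and $f(\lambda)\ge c_0\lambda^2$ for some $c_0>0$.

\begin{thm}\label{thm:short}
Under Condition {\rm(S)}, $\displaystyle\lim_{n\to\infty} n\mathcal R_n=2\sum_{k\in\mathbb Z}\rho(k)^2$. The limit is attained by $\hat\sigma^2=n^{-1}\sum_iX_i^2$.
\end{thm}

\noindent This constant is also the efficiency bound for the variance when the spectral density is unknown \cite{HI}. Losing the order thus costs as much as not knowing the dependence.

\subsection{Long memory}\mbox{}

\smallskip
\noindent\textbf{Condition (L).} We have $\rho(k)\sim ck^{-a}$ as $k\to\infty$, with $c>0$ and $0<a\le 1/2$, and $f$ is bounded away from zero.

\smallskip
\noindent Define
\[
d_{n,m}=\begin{cases}n^{1-ma/2},&ma<1,\\ \sqrt{n\log n},&ma=1,\\ \sqrt n,&ma>1,\end{cases}
\qquad r_n=\frac{d_{n,2}}n,\qquad q=\max\{2,\lceil1/a\rceil-1\},
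\]
and, for $\bm x\in\R^n$,
\[
\mathsf H^M(\bm x)=\Big(d_{n,m}^{-1}\sum_{i=1}^nH_m(x_i)\Big)_{1\le m\le M}.
\]
The vector $\mathsf H^q(\bm Z)$ has a limit in law $\bm\zeta=(\zeta_1,\dots,\zeta_q)$; see Lemma~\ref{lem:TV}. If $a<1/2$, then $\zeta_m$ is the Hermite variable of \cite{DM,Ta}, that is, the integral over $[0,1]$ of the $m$th Wick power of the Gaussian field with covariance $c|s-s'|^{-a}$. If $a=1/2$, then $\zeta_1,\zeta_2$ are independent centred normal variables and $\Var\zeta_2=4c^2$. Define the formal cumulants $K_1,\dots,K_q$ by
\begin{equation}\label{eq:cum}
1+\sum_{m=1}^q\zeta_m\frac{u^m}{m!}=\exp\Big(\sum_{m=1}^qK_m\frac{u^m}{m!}\Big)\pmod{u^{q+1}}.
\end{equation}
Thus $K_1=\zeta_1$ and $K_2=\zeta_2-\zeta_1^2$. Put $\bm K'=(K_1,K_3,\dots,K_q)$, and let $P_{n,h}^\ua$ be the law of $\sigma\bm Z^\ua$ when $\sigma^2=1+hr_n$.

\begin{thm}\label{thm:long}
Assume Condition {\rm(L)}.
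\begin{itemize}
\item[(i)] For every finite $\mathcal H\subset\R$, the experiments $(P^\ua_{n,h})_{h\in\mathcal H}$ converge in Le Cam's distance to the experiment of observing $(K_2+h,\bm K')$. That is, Markov kernels not depending on $h$ carry each family to within $o(1)$ of the other in total variation.
\item[(ii)] We have $\displaystyle\lim_{n\to\infty}r_n^{-2}\mathcal R_n=\E\big[\Var(K_2\mid\bm K')\big]\in(0,\infty)$.
\end{itemize}
\end{thm}

\begin{rem}\label{rem:explicit}
For $a=1/2$ the limit in (ii) is $4c^2$. For $1/3\le a<1/2$ we have $q=2$, and $\E[\zeta_2\mid\zeta_1]$ is a multiple of $\zeta_1^2-\E\zeta_1^2$. The limit is then $\Var\zeta_2-\Cov(\zeta_2,\zeta_1^2)^2/\Var(\zeta_1^2)$, which equals
\[
\frac{2c^2}{(1-a)(1-2a)}-\frac{2c^2(2-a)^2}{(1-a)^2}\Big(\frac1{3-2a}+\frac{\Gamma(2-a)^2}{\Gamma(4-2a)}\Big)^2 .
\]
For $a<1/3$ this expression is an upper bound for the limit. Its first term is the limiting risk of the mean square, which is therefore inefficient for all $a<1/2$. At $a=1/3$ the two risks are about $2.49c^2$ and $9c^2$.
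\end{rem}

\begin{rem}
Fractional Gaussian noise has $f(\lambda)\asymp|\lambda|^{1-2H}$. It satisfies (S) for $H<3/4$. For $H\ge3/4$ it satisfies (L) with $a=2-2H$ and $c=H(2H-1)$. This gives \eqref{eq:fgn}.
\end{rem}

\section{An exchange inequality}\label{sec:exchange}

\begin{lemma}\label{lem:exchange}
Let $F:(\R^d)^\nu\to[-1,1]$ be measurable and symmetric in its $\nu$ arguments, and set $G(\bm z)=\E F(\bm z+\bm N)$. Fix $\bm z$ and a unit vector $e\in\R^d$. Let $G_b$ be the derivative of $G$ at $\bm z$ with respect to $z_b$ in the direction $e$, and write $\partial G=(G_1,\dots,G_\nu)$.
\begin{itemize}
\item[(a)] We have $\|\partial G\|_2\le1$.
\item[(b)] For any family of disjoint pairs $\{b,b'\}$, with the convention $0/0=0$,
\[
\sum_{\{b,b'\}}\frac{(G_b-G_{b'})^2}{|z_b-z_{b'}|^2}\le5 .
\]
\item[(c)] Partition the indices into cells within which $|z_b-z_{b'}|\le\ell$, and let $\Pi$ be the projection that averages over each cell. Then $\|(I-\Pi)\partial G\|_2^2\le5\ell^2$.
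\end{itemize}
\end{lemma}

\begin{proof}
Write $F$ for $F(\bm z+\bm N)$. Since $G_b=\E[F\langle e,N_b\rangle]$, part (a) is Bessel's inequality.

For (b), fix a pair and put $\mu=(z_b-z_{b'})/\sqrt2$ and $D=\mu+(N_b-N_{b'})/\sqrt2$. The sum $N_b+N_{b'}$ and the remaining noise variables are independent of $D$. Given these variables, $F$ is an even function of $D$. Hence $G_b-G_{b'}=\sqrt2\,\E[FU]$, where
\[
U=\E\big[\langle e,D-\mu\rangle\,\big|\,\{D,-D\}\big]=\langle e,D\rangle\tanh\langle\mu,D\rangle-\langle e,\mu\rangle .
\]
The variable $U$ is centred. By $|\tanh x|\le|x|$ and the Cauchy--Schwarz inequality,
\[
\E U^2\le\min\big\{1,\ |\mu|^2(3+6|\mu|^2+|\mu|^4)\big\}\le5|\mu|^2=\tfrac52|z_b-z_{b'}|^2 .
\]
Disjoint pairs give independent variables $U$, so Bessel's inequality proves (b).

For (c), take a uniformly random maximal matching in each cell. In a cell of size $m\ge 2$, each pair is matched with probability at least $1/m$. Also $m^{-1}\sum_{b<b'}(G_b-G_{b'})^2$ is the sum of squared deviations from the cell mean. It remains to take expectations in (b).
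\end{proof}

\begin{cor}\label{cor:gaps}
Let $\bm x,\bm y\in\R^n$ be non-decreasing with equal sums, and put $S_k=\sum_{i\le k}(y_i-x_i)$. For $s>0$, the laws of $(\bm x+s\bm N)^\ua$ and $(\bm y+s\bm N)^\ua$ are at total variation distance at most
\[
\frac2{s^2}\Big(\sum_{k=1}^{n-1}S_k^2\big[(x_{k+1}-x_k)^2+(y_{k+1}-y_k)^2\big]\Big)^{1/2}.
\]
\end{cor}

\begin{proof}
By scaling, take $s=1$. Apply Lemma~\ref{lem:exchange} with $d=1$ at a point $\bm z$ of the segment from $\bm x$ to $\bm y$. Since $S_n=0$, summation by parts gives $\langle\partial G,\bm y-\bm x\rangle=\sum_{k<n}S_k(G_k-G_{k+1})$. The pairs $\{k,k+1\}$ form two families of disjoint pairs. By (b), the square of this sum is at most $10\sum_kS_k^2(z_{k+1}-z_k)^2$. Integrate along the segment and take half the supremum over $F$.
\end{proof}

\section{Square-summable correlations}\label{sec:short}

\noindent Assume Condition (S). Let $T_n(g)$ be the $n\times n$ Toeplitz matrix with symbol $g$, and put $T=T_n(f)$. For a bounded even function $\psi$ and large $n$, let $P_n(\psi)$ be the centred Gaussian law with covariance $T_n(f+n^{-1/2}\psi f)$. Let $P_n^\ua(\psi)$ be its image under sorting. The next result says that the order statistics detect a local change of the spectrum only through the variance.

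\begin{prop}\label{prop:spectral}
If $\psi_0,\psi_1$ are bounded and even and $\int\psi_0f=\int\psi_1f$, then
\[
\TV\big(P_n^\ua(\psi_0),P_n^\ua(\psi_1)\big)\to0 .
\]
\end{prop}

\noindent We first record some Toeplitz estimates. The bound $f\ge c_0\lambda^2$ and the Cauchy--Schwarz inequality give, for every $B>0$,
\begin{equation}\label{eq:toep}
\sum_{i<n}(x_i-x_{i+1})^2\le C\bm x^\top T\bm x,\qquad T^{-1}\le T_n(1/f)\le BI+T_n\big((1/f-B)_+\big).
\end{equation}
The last matrix is non-negative with trace $n\delta(B)$, where $\delta(B)\to0$ as $B\to\infty$. In particular $\|T^{-1}\|=o(n)$, and the diagonal entries of $T^{-1}$ are at most $\int1/f$.

The matrix $A(\psi)=T^{-1/2}T_n(\psi f)T^{-1/2}$ is a compression of multiplication by $\psi$ on $L^2(f)$. Therefore $\|A(\psi)\|\le\|\psi\|_\infty$ and $A(\psi)^2\le A(\psi^2)$. Szeg\H{o}'s theorem \cite{GS} states that $n^{-1}\log\det T_n(g)\to\int\log g$ when $g$ and $\log g$ are integrable. It gives $n^{-1}\log\det(I+\eta A(\psi^2))\to\int\log(1+\eta\psi^2)$ for $\eta>0$. Dividing by $\eta$ and letting $\eta\to0$, we obtain
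\begin{equation}\label{eq:trace}
\limsup_{n\to\infty}n^{-1}\tr A(\psi)^2\le\int\psi^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
\textbf{Step 1.} We reduce to one family of perturbations. The Kullback--Leibler divergence between $P_n(\psi_1)$ and $P_n(\psi_0)$ is $(1+o(1))\tr A(\psi_1-\psi_0)^2/(4n)$. By \eqref{eq:trace} and Pinsker's inequality,
\begin{equation}\label{eq:cont}
\limsup_{n\to\infty}\TV\big(P_n(\psi_0),P_n(\psi_1)\big)\le\|\psi_1-\psi_0\|_{L^2}.
\end{equation}
Consider the functions $g/f$, where $g$ is an even trigonometric polynomial with $g(0)=0$. They are bounded and dense in the even part of $L^2$, because $(1-\cos\lambda)/f$ is bounded and almost everywhere non-zero. Since $f\in L^2$, those with $\int g=0$ are dense in the hyperplane $\{\psi:\int\psi f=0\}$. Such $g$ are linear combinations of
\[
g_k(\lambda)=2\cos k\lambda-2\cos(k-1)\lambda,\qquad k\ge2 .
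\]
By \eqref{eq:cont} and the triangle inequality, we may assume that $(\psi_1-\psi_0)f=\alpha g_k$.

\smallskip
\noindent\textbf{Step 2.} We split the perturbation. Write $x\odot y=xy^\top+yx^\top$. Let $I_0,\dots,I_k$ be the residue classes modulo $k+1$ in $\{1,\dots,n-k\}$. Then
\[
T_n(g_k)=\sum_{r=0}^k\Delta_r-e_1\odot e_k,\qquad \Delta_r=\sum_{i\in I_r}(e_i-e_{i+1})\odot e_{i+k}.
\]
We add these $k+2$ terms, multiplied by $\alpha n^{-1/2}$, one at a time along line segments. By \eqref{eq:toep},
\[
|\bm x^\top\Delta_r\bm x|\le C\|T^{-1}\|^{1/2}\bm x^\top T\bm x=o(\sqrt n)\,\bm x^\top T\bm x,\qquad |x_1x_k|\le C\bm x^\top T\bm x .
\]
So, for large $n$, every covariance $\Sigma$ on this path satisfies $T/2\le\Sigma\le2T$. The last term has rank two and relative size $O(n^{-1/2})$, so it changes the Gaussian law by $o(1)$ in total variation.

Let $F:\R^n\to[-1,1]$ be symmetric, and let $\dot F$ denote the derivative of $\int F\dd N(0,\Sigma)$ as $\Sigma$ moves in the direction $n^{-1/2}\Delta_r$. It remains to prove that $\dot F\to0$, uniformly in $F$ and $\Sigma$.

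\smallskip
\noindent\textbf{Step 3.} The pairs $\{i,i+1\}$, $i\in I_r$, are disjoint. As $k\ge2$, none of them contains an index $j+k$ with $j\in I_r$. Put $v_i=(e_i-e_{i+1})/\sqrt2$. By \eqref{eq:toep}, there is a fixed $t>0$ such that
\[
\Lambda=t\sum_{i\in I_r}v_iv_i^\top+\frac tn I\le\frac T4 .
\]
Let $\bm\theta\sim N(0,\Sigma-\Lambda)$ and $G(\bm x)=\E F(\bm x+\Lambda^{1/2}\bm N)$. Gaussian interpolation and integration by parts give
\[
\dot F=\sqrt{\frac2n}\sum_{i\in I_r}\E\,\partial_{e_{i+k}}\partial_{v_i}G(\bm\theta)=\sqrt{\frac2n}\sum_{i\in I_r}\E\big[V_i\,\partial_{v_i}G(\bm\theta)\big],
\]
where $V_i=\big((\Sigma-\Lambda)^{-1}\bm\theta\big)_{i+k}$. We have $\Cov(V_i,\theta_j)=\bm 1_{\{j=i+k\}}$. Hence $\bm V=(V_i)_{i\in I_r}$ is independent of the whole family of points
\[
z_i=\Big(\frac{\theta_i-\theta_{i+1}}{\sqrt{2t+2t/n}},\ \frac{\theta_i+\theta_{i+1}}{\sqrt{2t/n}}\Big)\in\R^2,\qquad i\in I_r .
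\]
In these coordinates the noise on the pairs is standard Gaussian. After averaging over the noise on the other coordinates, $F$ is symmetric in the pairs. Thus Lemma~\ref{lem:exchange} applies with $d=2$ and $e=(1,0)$.

Tile the plane by squares of diameter $\ell$, and let $\Pi$ average over the indices whose points $z_i$ share a square. Parts (a) and (c) of the lemma give
\[
|\dot F|\le\sqrt{\frac2{nt}}\;\E\big[\|\Pi\bm V\|_2+\sqrt5\,\ell\,\|\bm V\|_2\big].
\]
The rank of $\Pi$ is the number of occupied squares. It is at most $C\sqrt n(1+\|\bm\theta\|_\infty/\ell)^2$, which has mean $O(\sqrt n\log n)$ for fixed $\ell$. The covariance of $\bm V$ is a principal submatrix of $(\Sigma-\Lambda)^{-1}\le4T^{-1}$. Since $\Pi$ and $\bm V$ are independent, \eqref{eq:toep} yields
\[
\E\|\bm V\|_2^2\le4n\int\frac1f,\qquad \E\|\Pi\bm V\|_2^2\le4B\,\E[\operatorname{rank}\Pi]+4n\delta(B).
\]
Letting $n\to\infty$, and then $B\to\infty$ and $\ell\to0$, completes the proof.
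\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
The mean square has risk $2n^{-2}\sum_{i,j}\rho(i-j)^2\le2n^{-1}\sum_k\rho(k)^2$.

For the lower bound, put $J=\int f\min(f,B)$ and $\psi=\min(f,B)/J$, so that $\int\psi f=1$ and $\int\psi^2\le1/J$. When $\sigma^2=1+hn^{-1/2}$, the sorted sample has law $P_n^\ua(h)$, where $h$ is viewed as a constant function. By Proposition~\ref{prop:spectral}, this law is within $o(1)$ of $P^\ua_n(h\psi)$.

Given any estimator, let $\hat h$ be $\sqrt n(\hat\sigma^2-1)$ clipped to $[-L,L]$. Let $\pi_L$ be the prior with density $L^{-1}\cos^2(\pi h/2L)$ on $[-L,L]$, whose Fisher information is $\pi^2/L^2$. The clipped loss is bounded, so dominated convergence gives
\[
\liminf_{n\to\infty}n\mathcal R_n\ge\liminf_{n\to\infty}\ \inf_{\hat h}\int_{-L}^L\E_{P_n(h\psi)}\big[(\hat h-h)^2\big]\,\pi_L(\mathrm dh).
\]
The Fisher information of $h\mapsto P_n(h\psi)$ is $(1+o(1))\tr A(\psi)^2/(2n)$, uniformly in $|h|\le L$. By \eqref{eq:trace} and the van Trees inequality \cite{GL}, the right-hand side is at least $\big(1/(2J)+\pi^2/L^2\big)^{-1}$. As $L,B\to\infty$, this tends to $2\int f^2=2\sum_k\rho(k)^2$.
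\end{proof}

\section{Long memory}\label{sec:long}

\noindent Assume Condition (L) and fix $t_0>0$ with $f\ge2t_0$. Let $\bm\xi$ be a centred stationary Gaussian sequence with spectral density $(f-t_0)/(1-t_0)$. For $0\le t<t_0$, $\sigma^2=1+hr_n$ and large $n$, a comparison of covariances gives
\begin{equation}\label{eq:split}
\sigma\bm Z\overset{d}{=}\sqrt{1-t}\,\bm\theta^{h,t}+\sqrt t\,\bm N,\qquad
\bm\theta^{h,t}=\sqrt{v_n}\,\bm W,\qquad \bm W=\varrho_n\bm\xi+\sqrt{1-\varrho_n^2}\,\bm N',
\end{equation}
where
\[
v_n=1+\frac{hr_n}{1-t},\qquad \varrho_n^2=\frac{\sigma^2(1-t_0)}{\sigma^2-t}\to\frac{1-t_0}{1-t}<1 .
\]
Let $\mathcal L_h$ be the invertible affine map of $\R^q$ that multiplies the left-hand side of \eqref{eq:cum} by $e^{hu^2/2}$. It adds $h$ to $K_2$ and leaves $\bm K'$ unchanged. Let $Q_{h,t}$ be the law of $\mathcal L_{h/(1-t)}\big(((1-t)^{-m/2}\zeta_m)_{m\le q}\big)$. The following two lemmas are proved in Appendix~\ref{app}.

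\begin{lemma}\label{lem:TV}
The vector $\bm\zeta$ has a density. For $0\le t<t_0$ and $M\ge q$, the law of $\mathsf H^M(\bm\theta^{h,t})$ converges in total variation to $Q_{h,t}\otimes\gamma_{t,M}$. Here $\gamma_{t,M}$ is a Gaussian law on $\R^{M-q}$ that does not depend on $h$.
\end{lemma}

\begin{lemma}\label{lem:good}
Fix $0<t<t_0$, a finite set $\mathcal H$ and $s,\ve>0$. There are an integer $M\ge q$ and Borel sets $\mathcal A_n\subset\R^n$ with the following properties for large $n$.
\begin{itemize}
\item[(a)] For each $h\in\mathcal H$, we have $\Pb[\bm\theta^{h,t}\in\mathcal A_n]\ge1-\ve$.
\item[(b)] If $\bm x,\bm y\in\mathcal A_n$ and $\mathsf H^M(\bm x)=\mathsf H^M(\bm y)$, then the laws of $(\bm x+s\bm N)^\ua$ and $(\bm y+s\bm N)^\ua$ are within $\ve$ in total variation.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
\textbf{Step 1.} We prove (i). The map $\bm\zeta\mapsto(K_m)_{m\le q}$ is a bijection with unit Jacobian. Hence $(K_2,\bm K')$ has a density, and the limit experiment is equivalent to $(Q_{h,0})_{h\in\mathcal H}$. By Lemma~\ref{lem:TV} with $t=0$, the statistic $\mathsf H^q$ provides the kernel in one direction.

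For the other direction, fix $\ve>0$. Since $\bm\zeta$ has a density, we can choose $t>0$ with $\TV(Q_{h,t},Q_{h,0})\le\ve$ for all $h\in\mathcal H$. Take $M$ and $\mathcal A_n$ from Lemma~\ref{lem:good} with $s^2=t/(1-t)$. Let $\mu_n$ be the average over $h\in\mathcal H$ of the laws of $\bm\theta^{h,t}$. Given $w\in\R^M$, draw $\bm\theta^*$ from $\mu_n$ conditioned on $\mathsf H^M=w$, and output $(\sqrt{1-t}\,\bm\theta^*+\sqrt t\,\bm N)^\ua$.

Suppose first that the input is $w=\mathsf H^M(\bm\theta^{h,t})$. Then $\mathsf H^M(\bm\theta^*)=w$ almost surely, and the law of $\bm\theta^*$ is at most $|\mathcal H|\mu_n$. So $\bm\theta^{h,t}$ and $\bm\theta^*$ both lie in $\mathcal A_n$ except with probability at most $(|\mathcal H|+1)\ve$. By Lemma~\ref{lem:good}(b) and \eqref{eq:split}, the output law is within $(|\mathcal H|+2)\ve$ of $P^\ua_{n,h}$.

Now use as input an observation from $Q_{h,0}$, completed by an independent draw from $\gamma_{t,M}$. By Lemma~\ref{lem:TV}, this adds at most $\ve+o(1)$ to the error. As $\ve$ is arbitrary, (i) follows.

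\smallskip
\noindent\textbf{Step 2.} We prove the lower bound in (ii), using the classical argument for the minimaxity of Pitman's estimator \cite{GiS}. Clipping $(\hat\sigma^2-1)/r_n$ to $[-L,L]$ makes the loss bounded. By (i), $\liminf r_n^{-2}\mathcal R_n$ is then at least the Bayes risk in the limit experiment of any finitely supported prior on $[-L,L]$. Translation is continuous in $L^1$, so the same holds for the uniform prior.

Write $h=LU$ with $U$ uniform on $(-1,1)$. The posterior variance of $h$ is the variance of the conditional law of $K_2$ given $\bm K'$, restricted to the observed interval $[K_2+LU-L,\,K_2+LU+L]$ and normalized. This interval increases to $\R$ as $L\to\infty$. Fatou's lemma gives the lower bound $\E[\Var(K_2\mid\bm K')]$. It is finite because $K_2\in L^2$, and positive because $(K_2,\bm K')$ has a density.

\smallskip
\noindent\textbf{Step 3.} We prove the upper bound. If $a=1/2$, the mean square has risk $2n^{-2}\sum_{i,j}\rho(i-j)^2\sim4c^2r_n^2$, as required. Let $a<1/2$, and let $\hat k_m$ be the cumulants of the empirical distribution of $\bm X$. For a bounded continuous function $\chi$ on $\R^{q-1}$, set
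\begin{equation}\label{eq:est}
\hat\sigma^2=\hat k_2\Big[1-r_n\,\chi\Big(\big(n^{ma/2}\,\hat k_m/\hat k_2^{m/2}\big)_{m\le q,\ m\ne2}\Big)\Big].
\end{equation}
Its risk does not depend on $\sigma$, so take $\sigma=1$. The generating function of the Hermite polynomials shows that $n^{ma/2}(\hat k_m-\bm 1_{\{m=2\}})$, $m\le q$, are exactly the formal cumulants of $\mathsf H^q(\bm Z)$. They converge in law to $(K_m)_{m\le q}$, and all their moments are bounded by hypercontractivity. Hence the risk of \eqref{eq:est}, divided by $r_n^2$, tends to $\E[(K_2-\chi(\bm K'))^2]$. It remains to let $\chi(\bm K')$ approach $\E[K_2\mid\bm K']$ in $L^2$.
\end{proof}

\section{Application to fractional noise with a signal}\label{sec:signal}

\noindent We return to \eqref{eq:model}, with $\bm Z$ a fractional Gaussian noise of known index $H$. Let $r_n$ equal $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{2H-2}$ according as $H<3/4$, $H=3/4$ or $H>3/4$.

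\begin{cor}\label{cor:signal}
Let $p\ge1$ and $0\le\ve_n\le1$. Consider the worst root mean squared error for $\sigma$, over $\sigma\in[1/2,2]$ and all signals with $\|\bm Y\|_p\le\ve_nn^{1/p}$, which may depend on $\bm Z$. Its infimum over functions of $\bm X^\ua$ is of order $\ve_n+r_n$. Its infimum over functions of $\bm X$ is of order $\ve_n+n^{-1/2}$.
\end{cor}

\begin{proof}
Take $\hat\sigma=\sqrt{\pi/2}\,\|\bm X\|_1/n$. The signal changes it by at most $\sqrt{\pi/2}\,\ve_n$. Without signal it is unbiased. Since $|x|$ has Hermite rank two, its variance is at most $Cn^{-2}\sum_{i,j}\rho(i-j)^2=O(r_n^2)$. The differences $Z_{i+1}-Z_i$ have summable correlations. So the same estimator, applied to $(X_{i+1}-X_i)/\sqrt{2-2\rho(1)}$, has error $O(\ve_n+n^{-1/2})$.

The lower bounds in Theorems~\ref{thm:short} and~\ref{thm:long} use only values of $\sigma$ tending to $1$, and they give the term $r_n$. Whitening gives the term $n^{-1/2}$. Finally, choose $C\ge1$ such that $E=\{\|\bm Z\|_p\le Cn^{1/p}\}$ has probability at least $1/2$, and put $\eta=\ve_n/C$. The choices $(\sigma,\bm Y)=(1,\eta\bm Z\bm 1_E)$ and $(1+\eta,\bm0)$ produce the same data on $E$. One of their mean squared errors is therefore at least $\eta^2/8$.
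\end{proof}

\begin{rem}
For $H>3/4$, sorting worsens the rate exactly when $\ve_n=o(n^{2H-2})$. With $p=1$, this includes signals made of $o(n^{2H-1})$ bounded spikes. The $p$-variation constraint of \cite{GJ} corresponds instead to $\ve_n\asymp n^{H-1/p}\ge n^{H-1}$. There sorting does not affect the rate, and the rate obtained in \cite{GJ} for the weighted median matches the minimax rate.
\end{rem}

\section{Conclusion}

\noindent Sorting Gaussian noise costs the factor $\sum_k\rho(k)^2$ in risk under Condition (S). Under Condition (L) it changes the rate, and finitely many sample cumulants are asymptotically sufficient for the scale. For $a<1/3$ the optimal constant is a conditional variance on Wiener space, for which we have no closed form. Non-Gaussian marginals are not treated here.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\noindent Write $\bm\theta=\bm\theta^{h,t}$, and let $\rho_n$ be the correlation function of $\bm W$ in \eqref{eq:split}. Then $|\rho_n(k)|\le C(1+|k|)^{-a}$. Put $H_m(x;v)=v^{m/2}H_m(x/\sqrt v)$. The generating function $e^{ux-vu^2/2}$ gives
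\begin{equation}\label{eq:herm}
H_m(\theta_i;v)=\sum_{0\le j\le m/2}\frac{m!\,(v_n-v)^j}{2^jj!(m-2j)!}\,v_n^{m/2-j}H_{m-2j}(W_i).
\end{equation}
From the definition of $d_{n,m}$, with $d_{n,0}=n$, we have for $1\le j\le m/2$
\begin{equation}\label{eq:ratio}
r_n^j\,d_{n,m-2j}/d_{n,m}\to\bm 1_{\{m\le q\}} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:TV}]
We use the following result of Nourdin, Nualart and Poly \cite[Thm~4.1]{NNP}. Suppose that vectors with components in a fixed finite sum of Wiener chaoses converge in law, and that their Malliavin matrices satisfy $\liminf\E\det\Gamma>0$. Then the limit has a density and the convergence holds in total variation. We apply it to $\bm F=\mathsf H^M(\bm W)$, for which
\[
\Gamma_{ml}=\frac{ml}{d_{n,m}d_{n,l}}\sum_{i,j}H_{m-1}(W_i)H_{l-1}(W_j)\rho_n(i-j).
\]

\noindent\textbf{Step 1.} We identify the limit in law. The covariance formula for Hermite polynomials shows that replacing $\varrho_n$ by its limit changes each $F_m$ by $o(1)$ in $L^2$. The resulting sequence has correlations $\rho(k)/(1-t)$ for $k\ne0$, and spectral density at least $t_0$.

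The components with $ma<1$ therefore converge jointly to $(1-t)^{-m/2}\zeta_m$ \cite{DM,Ta,BT}. Each component with $ma\ge1$ converges to a centred normal law \cite{BM}. Its variance $\tau_m$ is $2\,m!\,(c/(1-t))^m$ if $ma=1$. Otherwise it is $m!$ times the value at zero of the $m$-fold convolution of the spectral density. In both cases $\tau_m$ is positive and does not depend on $h$.

Let $ma\ge1$, and let $f_l$ be the chaos kernel of $F_l$. By the fourth moment theorem \cite[Thm~5.2.7]{NP}, $\Gamma_{mm}\to m\tau_m$ in $L^2$ and $\|f_m\otimes_rf_m\|\to0$ for $0<r<m$. For $1\le r\le l<m$ we have $\|f_m\otimes_rf_l\|^2\le\|f_m\otimes_{m-r}f_m\|\,\|f_l\|^2$. Hence $\Gamma_{ml}\to0$ in $L^2$ for $l<m$.

By Gaussian integration by parts, $\varphi(u)=\E\exp(iuF_m+i\sum_{l<m}w_lF_l)$ thus satisfies $\varphi'(u)=-\tau_mu\varphi(u)+o(1)$, locally uniformly in $u$. So $F_m$ is asymptotically independent of $(F_l)_{l<m}$, as in \cite{NNPe}. This identifies the limit of $\bm F$ as $Q_{0,t}\otimes\gamma_{t,M}$.

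\smallskip
\noindent\textbf{Step 2.} We bound the determinant from below. Let $\Gamma'$ be the block of $\Gamma$ with indices $m,l\le q'=\lceil1/a\rceil-1$. By Step 1 and hypercontractivity,
\[
\E\det\Gamma=\E[\det\Gamma']\prod_{q'<m\le M}m\tau_m+o(1).
\]
Let $\eta$ be the standardized sum of the $W_i$. Write $W_i=b_i\eta+W_i^\perp$, with $\bm W^\perp$ independent of $\eta$. The functions $n^a\rho_n(\lceil ns\rceil-\lceil ns'\rceil)$ are bounded by $C|s-s'|^{-a}$ and converge to $c|s-s'|^{-a}/(1-t)$ for $s\ne s'$. Hence $n^{a/2}b_{\lceil ns\rceil}$ converges boundedly to a positive multiple $\beta(s)$ of $s^{1-a}+(1-s)^{1-a}$.

Given $\bm W^\perp$, the determinant $\det\Gamma'\ge0$ is a polynomial in $\eta$ of degree at most $q'(q'-1)$. Its coefficient of that degree is deterministic and converges to
\[
\det\Big[\frac{c\,ml}{1-t}\int_0^1\!\!\int_0^1\frac{\beta(s)^{m-1}\beta(s')^{l-1}}{|s-s'|^{a}}\dd s\dd s'\Big]_{m,l\le q'} .
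\]
This Gram determinant is positive, because the Riesz kernel is strictly positive definite and the powers of $\beta$ are linearly independent. Norms on polynomials of bounded degree are equivalent, so $\liminf\E\det\Gamma'>0$.

Thus $\bm F$ converges in total variation and its limit has a density. By \eqref{eq:herm} with $v=1$ and \eqref{eq:ratio}, $\mathsf H^M(\bm\theta)$ is the image of $\bm F$ under affine maps converging to the invertible map $\mathcal L_{h/(1-t)}\times\mathrm{id}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Put $\bar\Phi(z)=\Phi(-|z|)$. We shall use the elementary bound
\begin{equation}\label{eq:mills}
\phi(z)\ge c_1\,\bar\Phi(z)\sqrt{\log(1/\bar\Phi(z))}.
\end{equation}
Let $\Phi_v=\Phi(\cdot/\sqrt v)$ and $N_{\bm x}(z)=\#\{i:x_i\le z\}$. The remainder in the Hermite expansion of the empirical process (see \cite{DT}) is
\[
E_v(z;\bm x)=N_{\bm x}(z)-\sum_{m=0}^M\frac{(-1)^m}{m!}\Phi_v^{(m)}(z)\sum_{i=1}^nH_m(x_i;v).
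\]
For a constant $L\ge1$, define
\begin{gather*}
J_j=\big\{k:2^{-j-1}<\min(k,n-k)/n\le2^{-j}\big\},\qquad I_j=\{z:\bar\Phi(z)\le L2^{-j}\},\\
w_j=2^jj^{-1/4}/n,\qquad A_j(\bm x)=\int_{I_j}|E_1(z;\bm x)|\dd z .
\end{gather*}
The sets $J_j$ with $1\le j\le\log_2n$ partition $\{1,\dots,n-1\}$. Let $\mathcal A_n$ be the set of $\bm x$ such that, for $j$ in this range,
\begin{align}
&x_k^\ua\in I_j\quad\text{for all }k\in J_j,\label{G1}\\
&\textstyle\sum_{k\in J_j}(x^\ua_{k+1}-x^\ua_k)^2\le L'w_j,\label{G2}\\
&\textstyle\sum_jw_jA_j(\bm x)^2\le\delta.\label{G3}
\end{align}
The constants are chosen in the order $L,L',\delta,M$.

\smallskip
\noindent\textbf{Step 1.} We prove (b). We may assume that $\bm x$ and $\bm y$ are sorted. Their power sums agree up to order $M$, so $N_{\bm x}-N_{\bm y}=E_1(\cdot\,;\bm x)-E_1(\cdot\,;\bm y)$. The function $U(z)=\int_{-\infty}^z(N_{\bm x}-N_{\bm y})(u)\dd u$ vanishes at both $\pm\infty$. Hence $|U|\le A_j(\bm x)+A_j(\bm y)$ on $I_j$. We use the classical identity
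\[
\sum_{i\le k}x_i=\max_z\Big[kz-\sum_{i=1}^n(z-x_i)_+\Big],
\]
in which the maximum is attained at $z=x_k$. It gives $U(x_k)\le S_k\le U(y_k)$, with $S_k$ as in Corollary~\ref{cor:gaps}. By \eqref{G1}, $|S_k|\le A_j(\bm x)+A_j(\bm y)$ for $k\in J_j$. That corollary, \eqref{G2} and \eqref{G3} now bound the distance by $2s^{-2}\sqrt{8L'\delta}$. This is at most $\ve$ for small $\delta$.

\smallskip
\noindent\textbf{Step 2.} To prove (a), it suffices to treat one value of $h$. Given $\bm\xi$, the $\theta_i$ are independent. Let $p$ be the average of their conditional densities. We claim that
\[
\Omega_n=\big\{\phi(z)/2\le p(z)\le2\phi(z)\text{ for all }|z|\le z_n\big\},\qquad z_n=\sqrt{2\log n},
\]
has probability tending to one. With $\bar H_m=n^{-1}\sum_iH_m(\xi_i)$, Mehler's formula gives
\[
\frac{\sqrt{v_n}\,p(\sqrt{v_n}z)}{\phi(z)}=1+\sum_{m\ge1}\frac{\varrho_n^m}{m!}\bar H_mH_m(z).
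\]
We have $\E\bar H_m^2/m!\le Cn^{-a}$ for all $m\ge1$, and $\E\bar H_m^2/m!\le C/n$ uniformly in $m>1/a$. Let $|z|\le z_n/\sqrt{v_n}$. The finitely many terms with $m\le1/a$ are uniformly $o_\Pb(1)$. Fix $\varrho<1$ larger than $\lim\varrho_n$. The sum of the other terms is at most
\[
\Big(\sum_{m>1/a}\frac{\varrho^m\bar H_m^2}{m!}\Big)^{1/2}\Big(\sum_{m\ge0}\frac{\varrho^mH_m(z)^2}{m!}\Big)^{1/2}
=O_\Pb(n^{-1/2})\exp\Big(\frac{\varrho z^2}{2(1+\varrho)}\Big)
\]
in absolute value. This is uniformly $o_\Pb(1)$, since $\varrho/(1+\varrho)<1/2$. The claim follows because $(v_n-1)\log n\to0$. A union bound also gives $\Pb[\|\bm\theta\|_\infty>z_n]\to0$.

\smallskip
\noindent\textbf{Step 3.} We verify \eqref{G1} and \eqref{G2}. Work conditionally on $\bm\xi$, on the event $\Omega_n$, and put $u_k=\Phi(\theta^\ua_k)$. The number of these points in an interval $I\subset[0,1]$ is a sum of independent Bernoulli variables. Its mean is at least $n|I|/2-1$. If only points with $|\theta_i|\le z_n$ are counted, its mean is at most $2n|I|$. Therefore
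\[
\Pb\Big[u_{k+1}>\frac{Lk}n\Big]\le e^{k-(Lk/2-1)/2},\qquad
\Pb\Big[u_k<\frac k{Ln},\ \|\bm\theta\|_\infty\le z_n\Big]\le\frac{(2k/L)^k}{k!}\le\Big(\frac{2e}L\Big)^k .
\]
The same bounds hold at the upper end of the sample. Sum over $k$ and take $L$ large. Outside an event of unconditional probability at most $\ve/4+o(1)$,
\[
2^{-j-1}/L\le\min(u,1-u)\le L2^{-j}\qquad\text{for all }j,\ k\in J_j,\ u\in[u_k,u_{k+1}].
\]
This implies \eqref{G1}. Let $\ell(u)$ be the length of the component of $(0,1)\setminus\{u_1,\dots,u_n\}$ containing $u$. By \eqref{eq:mills}, the last display also implies
\[
\sum_{k\in J_j}(\theta^\ua_{k+1}-\theta^\ua_k)^2\le B_j:=C_L\frac{4^j}j\int_{\{\min(u,1-u)\le L2^{-j}\}}\ell(u)\dd u .
\]
If $\ell(u)>2y$, then $(u-y,u)$ or $(u,u+y)$ is a subinterval of $(0,1)$ containing no point. So $\Pb[\ell(u)>2y]\le2e^{1-ny/2}$ and $\|\ell(u)\|_{L^2}\le C/n$. Minkowski's inequality gives $\|B_j\|_{L^2}\le C_L2^j/(jn)$, and hence $\Pb[B_j>L'w_j]\le C_L(L')^{-2}j^{-3/2}$. For large $L'$, the sum of these probabilities is at most $\ve/4$.

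\smallskip
\noindent\textbf{Step 4.} We verify \eqref{G3}. Take $M>1+1/a$. Let $e_M(z)$ be the distance in $L^2(\phi)$ from $\bm1_{(-\infty,z]}$ to the polynomials of degree at most $M$. Then $e_M\le\bar\Phi^{1/2}$, and $e_M\to0$ pointwise as $M\to\infty$. The variable $E_{v_n}(z;\bm\theta)$ is a sum over $i$ of a function of $W_i$ with Hermite rank greater than $M$. Thus
\[
\|E_{v_n}(z;\bm\theta)\|_{L^2}^2\le e_M(z/\sqrt{v_n})^2\sum_{i,j}|\rho_n(i-j)|^{M+1}\le Cn\,e_M(z/\sqrt{v_n})^2,
\]
with $C$ independent of $M$.

To pass from $v_n$ to $1$, use $\partial_v\Phi_v=\Phi_v''/2$ and $\partial_vH_m(\cdot\,;v)=-\binom m2H_{m-2}(\cdot\,;v)$. The derivative of $E_v$ telescopes to
\[
\partial_vE_v(z;\bm\theta)=-\frac12\sum_{m=M-1}^M\frac{(-1)^m}{m!}\Phi_v^{(m+2)}(z)\sum_{i=1}^nH_m(\theta_i;v).
\]
For $v$ between $1$ and $v_n$, the inner sums are $O(\sqrt n)$ in $L^2$, by \eqref{eq:herm} and \eqref{eq:ratio}. Also $|\Phi_v^{(m+2)}|\le C_M\bar\Phi^{1/2}$ for $v\in[1/2,3/2]$. Hence
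\[
\|E_1(z;\bm\theta)\|_{L^2}\le C\sqrt n\,e_M(z/\sqrt{v_n})+C_Mr_n\sqrt n\,\bar\Phi(z)^{1/2}.
\]
By \eqref{eq:mills}, $\int_{I_{j-1}}\bar\Phi(z)^{1/2}\dd z\le C_L2^{-j/2}j^{-1/2}$. Since $(v_n-1)\log n\to0$, for large $n$ we have $I_j/\sqrt{v_n}\subset I_{j-1}$ for all $j\le\log_2n$. Minkowski's inequality now gives
\[
\limsup_{n\to\infty}\E\sum_jw_jA_j(\bm\theta)^2\le C\sum_{j\ge1}2^jj^{-1/4}\Big(\int_{I_{j-1}}e_M(z)\dd z\Big)^2 .
\]
The $j$th term is at most $C_Lj^{-5/4}$ and tends to zero as $M\to\infty$. By dominated convergence and Markov's inequality, for large $M$ condition \eqref{G3} fails with probability at most $\ve/4+o(1)$. This proves (a).
\end{proof}

\end{document}
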